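# Five Phases in the Minimax Estimation of Sparse Conditional Average Treatment Effects with Dense Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how accurately a sparse linear *Conditional Average Treatment Effect* (CATE) can be estimated when both outcome models are dense and nothing but overlap is known about the propensity score. We observe $n$ units with $p$ Gaussian covariates of known covariance and Gaussian errors. The CATE has at most $s$ nonzero coefficients. With $k=s\log(ep/s)\le n$, we show that the minimax squared error is, up to constants,

$$\frac kn+\min\Big\{\frac{kp}{n^2},\sqrt{\frac kn}\Big\}+\min\Big\{\frac p{n^2},\frac1{\log^2n}\Big\}.$$

The Lasso rate $k/n$ is therefore lost as soon as $p/n\to\infty$. Nevertheless, consistent estimation is possible whenever $k/n\to0$, even if the covariance is unknown and neither nuisance function can be estimated. The main step is that low-order moments determine the CATE up to two candidates, whatever the propensity score. We also obtain the optimal length of a confidence interval for one coefficient under moderate sparsity, and we show that heteroscedastic errors change the exponent of the rate.

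## 1 Introduction

CATEs describe how the effect of a treatment varies with individual characteristics. An outcome may depend on a great many characteristics while the effect depends on only a few. Kato (2024) formalizes this situation with two high-dimensional linear outcome models whose difference alone is sparse, and proposes the triple/debiased Lasso (TDL) for inference on that difference.

The TDL requires consistent estimators of the outcome models and the propensity score, with errors whose product is $o_P(n^{-1/2})$. As Kato (2024, Section 4.3) points out, this is hard to secure in high dimensions. Indeed, a dense linear model with well-conditioned covariates cannot be learned when $p\gg n$. We therefore ask: **what does sparsity of the difference achieve by itself, under overlap alone?**

We answer this question in the Gaussian linear model. For $k\le n/\log^4n$, the minimax squared error passes through five phases.

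| Phase | Range of $p$ | Minimax rate |
|---|---|---|
| I | $p\le n$ | $k/n$ |
| II | $n\le p\le n^{3/2}k^{-1/2}$ | $kp/n^2$ |
| III | $n^{3/2}k^{-1/2}\le p\le n^{3/2}k^{1/2}$ | $\sqrt{k/n}$ |
| IV | $n^{3/2}k^{1/2}\le p\le n^2/\log^2n$ | $p/n^2$ |
| V | $p\ge n^2/\log^2n$ | $1/\log^2n$ |

Phases I and II are attained by a second-order estimating equation of the type introduced by Robins et al. (2008). One might expect the rate $kp/n^2$ to continue until estimation becomes impossible, but it does not. Moments that involve only $O(s)$ covariates at a time confine the CATE to two small balls, however strongly the remaining covariates confound the treatment. This produces the plateau in Phase III.

Only a binary choice is then left, which is why sparsity does not enter the rates in Phases IV and V. In Phase IV the second-order equation makes the choice. In Phase V it is made from extreme observations, where overlap limits the effect of selection.

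For the lower bounds, we construct a propensity score under which two opposite treatment effects both look like a randomized trial with no effect. An exact construction would need a Gaussian variable with a two-point convolution factor, which the theorem of Cramér (1936) excludes. An approximate construction exists and gives the rate in Phase V.

To our knowledge, the existing guarantees for a sparse difference of dense regressions require $p<n$, a condition linking the two designs, or estimable nuisance functions (see Section 5). We need none of these, and our bounds match without logarithmic gaps.

**Organization.** Section 2 sets up the problem. Section 3 constructs the estimator, and Section 4 states its theoretical properties. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Setting

Fix constants $B\ge2$ and $0<\varphi<1/2$. Throughout, $n\ge3$ and $1\le s\le p/16$.

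### 2.1 Potential Outcomes

Each unit has covariates $X\in\mathbb R^p$ and potential outcomes

$$Y(d)=X^\top\theta_0+\big(d-\tfrac12\big)X^\top\beta_0+\varepsilon(d),\qquad d\in\{1,0\}.$$

**Assumption 2.1 (Covariates and coefficients).** $X\sim\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/B,B]$. Moreover, $\|\theta_0\|\le B$, $\|\beta_0\|\le B$ and $\|\beta_0\|_0\le s$.

**Assumption 2.2 (Errors).** Each $\varepsilon(d)$ is standard normal and independent of $X$.

The vector $\theta_0$ may be fully dense. The norm bounds replace the bounded-outcome assumption of Kato (2024), which cannot hold in a Gaussian model.

### 2.2 Observations

We observe $n$ i.i.d. copies of $(Y,D,X)$, where $D\in\{1,0\}$ and $Y=Y(D)$.

**Assumption 2.3 (Unconfoundedness and overlap).** $(Y(1),Y(0))$ and $D$ are independent given $X$, and $\pi_0(X)=\mathbb P(D=1\mid X)\in[\varphi,1-\varphi]$ a.s.

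The propensity score $\pi_0$ is otherwise an arbitrary unknown function.

### 2.3 CATE

The CATE is $f_0(x)=x^\top\beta_0$. We use the loss $\|\widehat\beta-\beta_0\|^2$, which is equivalent to the integrated squared error for $f_0$. Let $\mathcal P(\Sigma)$ be the set of laws satisfying Assumptions 2.1–2.3 with covariance $\Sigma$, and let $\mathcal P=\bigcup_\Sigma\mathcal P(\Sigma)$. Estimators may depend on $(s,B,\varphi)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal S_m$ for the set of unit vectors with at most $m$ nonzero entries. The constants $c,C,C_1,\dots$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $(B,\varphi)$. Put

$$k=s\log(ep/s),\qquad N=\frac{n^2}{n+p},\qquad T=2D-1,\qquad b_0=\frac{\beta_0}2,\qquad R(b)=Y-TX^\top b.$$

Then $b_0\in\mathcal B=\{b:\|b\|_0\le s,\ \|b\|\le B/2\}$, and

$$R(b)=X^\top\theta_0+TX^\top(b_0-b)+\varepsilon,\tag{1}$$

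where $\varepsilon=\varepsilon(D)$ is standard normal and independent of $(X,T)$.

## 3 CATE Estimation without Nuisance Estimators

We split the sample into six folds and write $\widehat{\mathbb E}_\ell$ for the average over fold $\ell$. Splitting affects only constants. In this section and in Appendices A and B, $n$ therefore denotes the size of a fold.

### 3.1 A Second-Order Score

When $\Sigma$ is known, define

$$\widehat\Psi(w,b)=\widehat{\mathbb E}_1\big[T(w^\top X)R(b)\big]-\widehat{\mathbb E}_1\big[T(w^\top X)X\big]^\top\Sigma^{-1}\,\widehat{\mathbb E}_2\big[XR(b)\big].$$

Let $M=\mathbb E[TXX^\top]$. By (1), the dense vector $\theta_0$ cancels from the expectation, which equals

$$\Psi(w,b)=w^\top A(b_0-b),\qquad A=\Sigma-M\Sigma^{-1}M.$$

Overlap gives $\|\Sigma^{-1/2}M\Sigma^{-1/2}\|\le1-2\varphi$. Hence the eigenvalues of $A$ lie in $[a,B]$, where $a=2\varphi/B$.

For an integer $J\ge1$, let $\zeta_J$ be the supremum of $|\widehat\Psi(w,b)-\Psi(w,b)|$ over $2Js$-sparse vectors with $\|w\|\le1$ and $\|b\|\le B$.

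**Lemma 3.1.** *For fixed $\|w\|\le1$ and $\|b\|\le B$,*

$$\mathbb E\big[1\wedge(\widehat\Psi(w,b)-\Psi(w,b))^2\big]\le C/N.$$

*Moreover, $\mathbb E[1\wedge\zeta_J^2]\le CJk/N$.*

Let $\widehat b^{\rm score}$ minimize $\sup_{w\in\mathcal S_{2s}}|\widehat\Psi(w,b)|$ over $b\in\mathcal B$.

### 3.2 A List of Two Candidates

The score uses all $p$ covariates at once, and its variance grows with $p$. We now use only sparse moments. Let $\mathcal F$ consist of the functions

$$Y^jT^l\prod_{i=1}^r(w_i^\top X),\qquad 0\le j\le2,\quad 0\le l\le1,\quad 0\le r\le6,\quad w_i\in\mathcal S_{3s}.$$

Put $d(P,P')=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_{P'}f|$. The next lemma shows that three well-separated CATEs cannot share these moments.

**Lemma 3.2.** *Let $P_1,P_2,P_3\in\mathcal P$ have CATE coefficients $2b_1,2b_2,2b_3$, labeled so that $\|b_2-b_3\|$ is the largest pairwise distance. Then*

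$$\|b_1-b_2\|\,\|b_1-b_3\|\le C_1\max_{i,j}d(P_i,P_j).$$

Take a $1/12$-net of the unit sphere in each $3s$-dimensional coordinate subspace. Let $\mathcal F_0\subset\mathcal F$ contain the functions whose $w_i$ belong to these nets, so that $\log|\mathcal F_0|\le Ck$. Put $k_+=k+\log n$ and $\eta=C_3\sqrt{k_+/n}$. The list is built from fold 3 as follows, with constants $C_2,C_3$ chosen in Appendix A.3.

1. Estimate each $\mathbb Ef$, $f\in\mathcal F_0$, by the median of $\lceil C_2k_+\rceil$ block means.
2. Let $\widehat{\mathcal P}$ be the set of laws in $\mathcal P$ whose moments are within $\eta$ of all these estimates.
3. Let $2\widehat b_1$ be the CATE coefficient of any member of $\widehat{\mathcal P}$. Let $2\widehat b_2$ be that of any member with $\|\widehat b_2-\widehat b_1\|>2\sqrt{C_1\eta}$. If no such member exists, put $\widehat b_2=\widehat b_1$.

If $\widehat{\mathcal P}$ is empty or there are more blocks than observations, put $\widehat b_1=\widehat b_2=0$.

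**Lemma 3.3.** *Uniformly over $\mathcal P$, $\ \mathbb E\min_i\|\widehat b_i-b_0\|^2\le C\sqrt{k_+/n}$.*

### 3.3 Exponential Tilting

For very large $p$, we need another way to compare the two candidates. Put $\tau^2=\log n/(20B^3)$ and

$$\widehat\Phi(w,b)=\frac1{4\tau^2}\sum_{t,u\in\{\pm1\}}tu\,\log\widehat{\mathbb E}_1\Big[\mathbf 1\{T=t\}\,e^{\tau(u\,w^\top X+R(b))}\Big],$$

with $\widehat\Phi=0$ if one arm is empty. Selection changes each exponential moment by a bounded factor, while the treatment effect changes its exponent by a multiple of $\tau^2$.

**Lemma 3.4.** *For fixed $\|w\|=1$ and $b\in\mathcal B$, uniformly over $\mathcal P$,*

$$\mathbb E\Big[1\wedge\big(\widehat\Phi(w,b)-w^\top\Sigma(b_0-b)\big)^2\Big]\le C/\log^2n.$$

### 3.4 Summary

**Algorithm 1.**

1. If $\Sigma$ is known and $kp/n^2\le\sqrt{k/n}$, return $2\widehat b^{\rm score}$.
2. Otherwise compute $\widehat b_1$ and $\widehat b_2$. If they coincide, return $2\widehat b_1$.
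3. Put $w=(\widehat b_1-\widehat b_2)/\|\widehat b_1-\widehat b_2\|$. Let $\widehat\Xi=\widehat\Psi$ if $\Sigma$ is known and $p\le n^2/\log^2n$, and let $\widehat\Xi=\widehat\Phi$ otherwise.
4. Return $2\widehat b_i$ for the index $i$ with the smaller $|\widehat\Xi(w,\widehat b_i)|$.

## 4 Theoretical Properties

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 4.1 Minimax Rate and Consistency

**Theorem 4.1.** *For every $\Sigma$ allowed by Assumption 2.1,*

$$\inf_{\widehat\beta}\sup_{P\in\mathcal P(\Sigma)}\mathbb E_P\|\widehat\beta-\beta_0\|^2\asymp1\wedge\left\{\frac kn+\Big(\frac{kp}{n^2}\wedge\sqrt{\frac kn}\Big)+\Big(\frac p{n^2}\wedge\frac1{\log^2n}\Big)\right\}.$$

*Algorithm 1 attains this rate.*

The list and the tilted statistic do not use $\Sigma$, which gives the following result.

**Theorem 4.2 (Unknown covariance).** *Run without knowledge of $\Sigma$, Algorithm 1 satisfies*

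$$\sup_{P\in\mathcal P}\mathbb E_P\|\widehat\beta-\beta_0\|^2\le C\Big(\sqrt{\frac kn}+\frac1{\log^2n}\Big).$$

*Consequently, uniformly consistent estimation over $\mathcal P$ is possible if and only if $k/n\to0$. The bound is minimax over $\mathcal P$ when $k\le n$ and $p\ge n^2/\log^2n$.*

Thus the condition for consistency is the same as in a randomized trial. It allows $p=e^{o(n)}$ dense confounders when $s$ is bounded.

### 4.2 Confidence Intervals

Put $\rho=n^{-1}+\min\{p/n^2,\,1/\log^2n\}$.

**Theorem 4.3.** *The following statements hold over $\mathcal P(\Sigma)$.*

*(i) For each $j$, every estimator of $\beta_{0,j}$ has worst-case mean squared error at least $c\rho$. Every interval for $\beta_{0,j}$ with uniform coverage at least $3/4$ has worst-case expected length at least $c\sqrt\rho$.*

*(ii) Suppose that $k\le n^{1/7}$ or that $p\ge\min\{n^{3/2}k^{1/2},\,n^2/\log^2n\}$. Then for every $x\in\mathbb R^p$ there is an estimator of $f_0(x)$ with mean squared error at most $C\rho\|x\|^2$. The interval around it with half-length $\|x\|\sqrt{C\rho/\alpha}$ has coverage at least $1-\alpha$.*

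In particular, when $k\le n^{1/7}$, intervals of length $O(n^{-1/2})$ for a coefficient exist if and only if $p=O(n)$.

### 4.3 On the Error Variance

In the TDL, the conditional variance enters through weights that improve the asymptotic variance. Here it affects the rate. Define $\mathcal P^{\rm het}(\Sigma)$ by weakening Assumption 2.2 to $\mathbb E[\varepsilon(d)\mid X]=0$ and $\mathbb E\exp(\varepsilon(d)^2/16)\le2$.

**Theorem 4.4.** *If $k\le n$ and $kp\le n^2/\log^2n$, the minimax squared error over $\mathcal P^{\rm het}(\Sigma)$ is of order $k/n+kp/n^2$.*

For example, take $s\asymp n^{1/4}$ and $p\asymp n^{13/8}$. Up to logarithms, the rate is $n^{-3/8}$ over $\mathcal P(\Sigma)$ and $n^{-1/8}$ over $\mathcal P^{\rm het}(\Sigma)$.

### 4.4 On the Nuisance Conditions

When $k/n\to0$, the propensity scores in our lower bounds converge to $1/2$ in $L_2$, by Lemma C.1(a). Therefore, in the present model, access to a merely consistent propensity estimator does not restore the rate $k/n$.

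Exact knowledge of $\Sigma$ can be relaxed. Suppose that $\Sigma^{-1}$ is replaced by an independent estimate with operator-norm error at most $\epsilon\le1$, obtained for instance under row sparsity. The mean of $\widehat\Psi(w,b)$ then changes by at most $C\epsilon\|w\|$, and the proof of Lemma 3.1 still controls its fluctuations. Hence the upper bound in Theorem 4.1 increases by at most $C\epsilon^2$.

## 5 Related Work

Sparsity of the difference was proposed for CATEs by Kato and Imaizumi (2023), who impose a condition linking the two design matrices. Kato (2024) instead uses estimated nuisance functions. Gao and Wang (2022) test for a sparse difference of dense regressions when $p<n$. Cho, Kley and Li (2024) obtain the Lasso rate for $p\gg n$ when the two samples share a covariance matrix, as they do under complete randomization. Theorem 4.1 gives the exact cost of replacing randomization by overlap.

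The score $\widehat\Psi$ follows Robins et al. (2008). Related scores, together with mixture lower bounds in the style of Robins et al. (2009), underlie the minimax theory for smooth CATEs (Kennedy et al., 2024; Liu and Neykov, 2026). The rate $\sqrt p/n$ is familiar from the estimation of signal strength (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) treat scalar causal functionals without consistent nuisance estimators, for $p\asymp n$ and generalized linear propensity models. The correction used for Theorem 4.3(ii) adapts the debiasing of van de Geer et al. (2014) and Javanmard and Montanari (2014).

Identification from restrictions on second moments appears in Rigobon (2003) and Lewbel (2012). Rigobon's argument also leads to a quadratic equation with two roots. Lemma 3.2 is a quantitative result of this kind for a sparse vector, uniform over propensity scores.

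The tilted statistic is an instance of identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). The strength of overlap in high dimensions is emphasized by D'Amour et al. (2021). Cai et al. (2025) show that overlap and restrictions on the outcome distribution can identify treatment effects without unconfoundedness. We are not aware of earlier work in which these mechanisms determine the minimax rate of an unconfounded high-dimensional model.

## 6 Conclusion

We determined the minimax rate for a sparse CATE with dense Gaussian outcome models and an arbitrary propensity score under overlap. Sparsity of the difference suffices for consistency, while the Lasso rate and root-$n$ inference require $p=O(n)$.

Three limitations remain. Our estimators search over supports and are not computationally efficient. For a completely unknown covariance, the rate is identified only in the range stated in Theorem 4.2. The upper bounds in Phases III–V use Gaussianity, and other designs may have different phases.

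## A Proofs of the Lemmas in Section 3

### A.1 Proof of Lemma 3.1

Put $\widehat u=\widehat{\mathbb E}_1[T(w^\top X)X]$ and $z=\mathbb E[XR(b)]$, so that $\|z\|\le C$. Then

$$\widehat\Psi-\Psi=(\widehat{\mathbb E}_1-\mathbb E)\big[T(w^\top X)(R(b)-X^\top\Sigma^{-1}z)\big]-\widehat u^\top\Sigma^{-1}(\widehat{\mathbb E}_2-\mathbb E)\big[XR(b)\big].$$

Each term is a centered average of products of two sub-Gaussian variables, the second conditionally on fold 1. For $1\le t\le n$, Bernstein's inequality gives $|\widehat\Psi-\Psi|\le C(1+\|\widehat u\|)\sqrt{t/n}$ with probability at least $1-4e^{-t}$.

Let $\mathbf X$ be the design matrix of fold 1. Standard Gaussian norm bounds give

$$\|\widehat u\|\le\|\mathbf X\|\,\|\mathbf Xw\|/n\le C\sqrt{1+p/n}$$

with probability at least $1-Ce^{-n}$. Hence

$$\mathbb P\Big(1\wedge|\widehat\Psi-\Psi|>C\sqrt{t/N}\Big)\le Ce^{-t}.$$

This also holds for $t>n$, because $N\le n$. Integrating over $t$ proves the first claim.

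The error $\widehat\Psi-\Psi$ is the sum of a linear form in $w$ and a bilinear form in $(w,b)$. So $\zeta_J$ is at most a constant times the maximum of $|\widehat\Psi-\Psi|$ over $1/4$-nets of the sparse unit spheres, with $b=0$ adjoined. These nets have log-cardinality at most $CJk$. A union bound and integration prove the second claim. ∎

This proof and the formula for $\Psi$ use only that $\varepsilon$ is sub-Gaussian with $\mathbb E[\varepsilon\mid X,T]=0$. They therefore apply to $\mathcal P^{\rm het}(\Sigma)$ as well.

### A.2 Proof of Lemma 3.2

Let $\bar d=\max_{i,j}d(P_i,P_j)$. Expectations and $\Sigma$ refer to $P_1$. Let $S$ be the union of the three supports, and put

$$Z=\Sigma_{SS}^{-1/2}X_S,\qquad v=\Sigma_{SS}^{1/2}(b_1-b_2)_S,\qquad v'=\Sigma_{SS}^{1/2}(b_1-b_3)_S.$$

By the labeling, $\|v\|+\|v'\|\le C\|v-v'\|$. We may assume $v\ne v'$.

**Step 1: Two identities.** Write $V=v^\top Z$, $V'=v'^\top Z$ and $R_i=R(b_i)$. Then $R_2=R_1+TV$ and $R_3=R_1+TV'$. Since $T^2=1$, the following hold pointwise:

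$$(V-V')R_1+V'R_2-VR_3=0,\tag{2}$$

$$(V-V')R_1^2+V'R_2^2-VR_3^2=VV'(V-V').\tag{3}$$

**Step 2: Approximate Gaussian moments.** Consider a product of at most two copies of $R_i$ and at most four unit linear forms in $Z$. Expanding $R_i$ writes it as a linear combination of boundedly many members of $\mathcal F$, with bounded coefficients. Its expectations under $P_1$ and $P_i$ thus differ by $O(\bar d)$.

Under $P_i$, the vector $(Z,R_i)$ is centered Gaussian by (1). Isserlis' formula then expresses the expectation as a fixed polynomial in pairwise second moments. Those second moments are bounded, and they too change by $O(\bar d)$ when $P_i$ is replaced by $P_1$. Hence Isserlis' formula holds for these products under $P_1$, up to $O(\bar d)$.

Let $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$. For centered jointly Gaussian variables with $\mathbb EW^2=1$, Isserlis' formula gives $\mathbb E[G_1\cdots G_jH_j(W)]=j!\prod_l\mathbb E[G_lW]$. Put $\ell_i=\mathbb E[R_iZ]$. For every unit vector $w$ and every $u$, we obtain

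$$\mathbb E\big[(u^\top Z)R_iH_2(w^\top Z)\big]=2(u^\top w)(\ell_i^\top w)+O(\bar d\|u\|),$$

$$\mathbb E\big[(u^\top Z)R_i^2H_3(w^\top Z)\big]=6(u^\top w)(\ell_i^\top w)^2+O(\bar d\|u\|).$$

**Step 3: Factorization.** Let $\bar M=\mathbb E[TZZ^\top]$, so that $\|\bar M\|\le1-2\varphi$. We have $\ell_2=\ell_1+\bar Mv$ and $\ell_3=\ell_1+\bar Mv'$. Put

$$x=w^\top v,\quad x'=w^\top v',\quad y=w^\top\bar Mv,\quad y'=w^\top\bar Mv',\quad z=w^\top\ell_1.$$

All five numbers are bounded. Multiply (2) by $H_2(w^\top Z)$ and (3) by $H_3(w^\top Z)$, and take expectations. By Step 2,

$$x'y-xy'=O(\bar d\|v-v'\|),$$

$$2z(x'y-xy')+x'y^2-xy'^2=xx'(x-x')+O(\bar d\|v-v'\|).$$

Now use $x'y^2-xy'^2=(x'y-xy')(y+y')+yy'(x-x')$. It follows that

$$|(x-x')(xx'-yy')|\le C\bar d\|v-v'\|\qquad\text{for all unit }w.\tag{4}$$

**Step 4: Overlap.** Put $G=(vv'^\top+v'v^\top)/2$ and $F=G-\bar MG\bar M$. Then $xx'-yy'=w^\top Fw$. Since $\|G\|\ge\|v\|\|v'\|/2$,

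$$\|F\|\ge\big(1-(1-2\varphi)^2\big)\|G\|\ge\varphi\|v\|\|v'\|.$$

Restrict $w$ to the span of $v-v'$ and an eigenvector attaining $\|F\|$. On the unit sphere in dimension at most two, the sup norm of the product of a linear and a quadratic form is at least an absolute constant times the product of their sup norms. This follows from compactness, since a product of nonzero polynomials is nonzero.

The supremum of the left side of (4) is therefore at least $c\|v-v'\|\|F\|$. Thus $\|v\|\|v'\|\le C\bar d$, which proves the lemma. ∎

### A.3 Proof of Lemma 3.3

If there are more blocks than observations, the claim is trivial. Otherwise, note that each $f\in\mathcal F_0$ has variance at most $C$. By the inequalities of Chebyshev and Hoeffding, a median of $J$ block means has error at most $C\sqrt{J/n}$ with probability at least $1-e^{-J/8}$. For large enough $C_2$ and $C_3$, a union bound shows that the true law lies in $\widehat{\mathcal P}$ with probability at least $1-1/n$.

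Let $P,P'\in\widehat{\mathcal P}$. Replacing the at most six vectors $w_i$ by net points, one at a time, gives $d(P,P')\le2\eta+\frac6{12}d(P,P')$. Hence $d(P,P')\le4\eta$.

Suppose that the true law lies in $\widehat{\mathcal P}$. If $\widehat b_2=\widehat b_1$, then $\|\widehat b_1-b_0\|\le2\sqrt{C_1\eta}$ by construction. Otherwise, Lemma 3.2 shows that some side of the triangle $(b_0,\widehat b_1,\widehat b_2)$ has length at most $2\sqrt{C_1\eta}$. By construction, it is not the side joining $\widehat b_1$ and $\widehat b_2$. Therefore

$$\mathbb E\min_i\|\widehat b_i-b_0\|^2\le4C_1\eta+B^2/n.\qquad∎$$

### A.4 Proof of Lemma 3.4

Put $G_{t,u}=X^\top\{uw+\theta_0+t(b_0-b)\}+\varepsilon$. This variable is centered Gaussian with variance $\sigma_{t,u}^2\le10B^3$. By (1) and overlap,

$$m_{t,u}:=\mathbb E\big[\mathbf 1\{T=t\}e^{\tau(uw^\top X+R(b))}\big]=\mathbb E\big[\mathbb P(T=t\mid X)e^{\tau G_{t,u}}\big]=\omega_{t,u}\,e^{\tau^2\sigma_{t,u}^2/2}$$

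for some $\omega_{t,u}\in[\varphi,1-\varphi]$. Since $\sum_{t,u}tu\,\sigma^2_{t,u}=8w^\top\Sigma(b_0-b)$,

$$\Big|\frac1{4\tau^2}\sum_{t,u}tu\log m_{t,u}-w^\top\Sigma(b_0-b)\Big|\le\frac{\log(1/\varphi)}{2\tau^2}.$$

The empirical version of $m_{t,u}$, divided by $m_{t,u}$, has mean one and variance at most $\varphi^{-2}e^{10B^3\tau^2}/n=\varphi^{-2}n^{-1/2}$. With probability at least $1-16\varphi^{-2}n^{-1/2}$, all four ratios lie in $[1/2,3/2]$. On this event the error of $\widehat\Phi$ is at most $C/\tau^2$. ∎

## B Proofs of the Upper Bounds

### B.1 Theorems 4.1, 4.2 and 4.4

The outputs of Algorithm 1 are bounded, so we may assume $k\le n$.

Since $\Psi(\cdot,b_0)=0$, the definition of $\widehat b^{\rm score}$ gives $|\Psi(w,\widehat b^{\rm score})|\le2\zeta_1$ for all $w\in\mathcal S_{2s}$. Taking $w$ parallel to $b_0-\widehat b^{\rm score}$ yields $a\|\widehat b^{\rm score}-b_0\|\le2\zeta_1$. By Lemma 3.1,

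$$\mathbb E\|\widehat b^{\rm score}-b_0\|^2\le\frac{Ck}N=C\Big(\frac kn+\frac{kp}{n^2}\Big).\tag{5}$$

This proves the upper bound of Theorem 4.4. It also proves that of Theorem 4.1 when $kp/n^2\le\sqrt{k/n}$.

Now consider Steps 2–4 of the algorithm and condition on the list. Write

$$\widehat\Xi(w,\widehat b_i)=w^\top A'(b_0-\widehat b_i)+e_i,$$

where $A'=A$ for $\widehat\Psi$ and $A'=\Sigma$ for $\widehat\Phi$. Relabel so that $\widehat b_1$ is the candidate nearer to $b_0$. If $\widehat b_2$ is selected, then

$$a\|\widehat b_1-\widehat b_2\|\le\sum_{i=1}^2|w^\top A'(b_0-\widehat b_i)|\le2B\|\widehat b_1-b_0\|+|e_1|+|e_2|.$$

By Lemmas 3.1, 3.3 and 3.4, the risk is at most $C(\sqrt{k_+/n}+1/N)$ when $\widehat\Psi$ is used. It is at most $C(\sqrt{k_+/n}+1/\log^2n)$ when $\widehat\Phi$ is used.

If $kp/n^2>\sqrt{k/n}$, then $p\ge n$, so $k\ge\log n$ and $k_+\le2k$. This completes the upper bound of Theorem 4.1. The bound in Theorem 4.2 follows because $\sqrt{\log n/n}\le C/\log^2n$. Its remaining assertions follow from the lower bound in Theorem 4.1. ∎

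### B.2 Theorem 4.3(ii)

Assume $\|x\|=1$, and clip all estimates of $x^\top b_0$ to $[-B,B]$. If $p\ge n^2/\log^2n$, apply Lemma 3.4 with $b=0$ and $w$ parallel to $\Sigma^{-1}x$. In the other cases it suffices to attain risk $C/N$. If $p\ge n^{3/2}k^{1/2}$, Theorem 4.1 does so.

It remains to treat $p<n^{3/2}k^{1/2}$ and $k\le Cn^{1/7}$. In this case $N\ge\frac12\sqrt{n/k}\ge ck^3$.

**Step 1: A sparse correction exists.** Put $\|u\|_*=\max_{z\in\mathcal S_{2s}}u^\top z$ and $\mathcal L(w)=\frac12w^\top Aw-x^\top w$. Starting from $w_0=0$, define

$$w_{i+1}=w_i-B^{-1}\|Aw_i-x\|_*\,z_i,$$

where $z_i$ attains $\|Aw_i-x\|_*$. Each step decreases $\mathcal L$ by at least $\|Aw_i-x\|_*^2/(2B)$. Also $\mathcal L\ge-1/(2a)$, and $\mathcal L(w_i)\le0$ implies $\|w_i\|\le2/a$. For every $J\ge1$, the set

$$\mathcal W=\{w:\|w\|_0\le2Js,\ \|w\|\le2/a\}$$

therefore contains a vector with $\|Aw-x\|_*^2\le B/(aJ)$.

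**Step 2: Estimating the correction.** Compute the score on folds 3 and 4, and define $\widehat A$ by $w^\top\widehat Az=\widehat\Psi(w,0)-\widehat\Psi(w,z)$. Let $\widehat w$ minimize $\|\widehat A^\top w-x\|_*$ over $\mathcal W$. Then $\|A\widehat w-x\|_*$ is bounded, and

$$\|A\widehat w-x\|_*\le\sqrt{B/(aJ)}+8\zeta_J/a.$$

With $J=\lceil\sqrt{N/k}\rceil$, Lemma 3.1 gives $\mathbb E\|A\widehat w-x\|_*^2\le C\sqrt{k/N}$.

**Step 3: Debiasing.** Compute $\widehat b=\widehat b^{\rm score}$ on folds 1 and 2. Estimate $x^\top b_0$ by $x^\top\widehat b+\widehat\Psi(\widehat w,\widehat b)$, with this last score computed on folds 5 and 6. The error is

$$(A\widehat w-x)^\top(b_0-\widehat b)+(\widehat\Psi-\Psi)(\widehat w,\widehat b).$$

The first term is at most $\|A\widehat w-x\|_*\|b_0-\widehat b\|$ in absolute value, and the two factors are independent. By (5) and Lemma 3.1, the clipped estimator has risk at most $C\{(k/N)^{3/2}+1/N\}\le C/N$. Markov's inequality gives the interval. ∎

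## C Proofs of the Lower Bounds

### C.1 Reduction to Testing

Let $m=\lfloor p/2\rfloor$ and $q=p-m$. We use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4). For $8s\le m$, it provides a subset of $\{0,1\}^m$ of log-cardinality at least $\frac s8\log(1+\frac m{2s})$ whose members have $s$ ones and pairwise Hamming distances at least $s/2$. If this set has fewer than eight members, use eight vectors with disjoint supports instead.

After rescaling, we obtain a set $\mathcal V\subset\mathbb R^m$ of $s$-sparse vectors of norm $\delta$. Their pairwise distances are at least $\delta/\sqrt2$, and $\log|\mathcal V|\ge\max\{ck,\log8\}$.

Suppose that laws $(Q_v)_{v\in\mathcal V}$ and a reference law $Q$ satisfy

$$\max_{v\in\mathcal V}\mathrm{KL}(Q_v\|Q)\le\tfrac16\log|\mathcal V|.\tag{6}$$

By Fano's inequality, every rule for identifying $v$ then errs with average probability at least $1/2$.

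First take $\theta_0=0$, $\pi_0\equiv1/2$ and $b_0=(v,0)$. The divergence from the law with $v=0$ is at most $Bn\delta^2/2$. So (6) gives the lower bound $c(1\wedge k/n)$. The two points $b_0=\pm\delta e_j$ similarly give the term $1/n$ in Theorem 4.3(i).

If $p\le C_4n$ or $k>n$, this proves the lower bounds in Theorems 4.1 and 4.4. If $p\le C_4n$, it also proves Theorem 4.3(i). From now on, let $p>C_4n$ for a large constant $C_4$.

### C.2 A Propensity Score That Hides the Effect

Let $\gamma$ be the standard normal density. We seek an assignment rule under which $U+TV$ is almost independent of $T$, where $U$ is standard normal and $V$ is a small number.

**Lemma C.1.** *There are a constant $c_1>0$ and probabilities $\varpi(t\mid u,V)\in[\varphi,1-\varphi]$ on $t\in\{\pm1\}$, with $\varpi(t\mid u,-V)=\varpi(-t\mid u,V)$, that have the following properties. Put*

$$g(t,y;V)=\gamma(y-tV)\,\varpi(t\mid y-tV,V).$$

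*Then, for all real $u,y,V$:*

*(a) $|2\varpi(1\mid u,V)-1|\le C(|uV|+V^2)$;*

*(b) $|\log\{2g(t,y;V)/\gamma(y)\}|\le C\min\{V^2(1+y^2),\ |yV|+V^2\}$;*

*(c) $|\log\{g(1,y;V)/g(-1,y;V)\}|\le Ce^{-1/(2V^2)}$ if $0<|V|\le c_1/2$ and $|yV|\le c_1/2$.*

*Proof.* For $0<|V|\le c_1\le1/2$, put $L=1/|V|$ and

$$r(y)=\int_{-L}^L\operatorname{sech}\big(V(y+ix)\big)\gamma(x)\,dx,\qquad f(y)=\gamma(y)r(y).$$

The function $r$ is real and is unchanged when $V$ changes sign. On the strip $|\operatorname{Im}z|\le1$, the function $\operatorname{sech}$ is analytic, with $|\operatorname{sech}z|\le2$ and $|\operatorname{sech}z-1|\le C|z|^2$. Since $\int_{|x|>L}\gamma\le V^2$,

$$|r(y)-1|\le CV^2(1+y^2).\tag{7}$$

Call $(u,V)$ *good* if $0<|V|\le c_1$ and $|uV|\le c_1$. We claim that every good pair satisfies

$$f(u+V)+f(u-V)=2\gamma(u)\big\{1+O(e^{-L^2/2})\big\}.\tag{8}$$

To prove this, write

$$f(y)=\frac1{2\pi i}\int_{y-iL}^{y+iL}e^{z^2/2-zy}\operatorname{sech}(Vz)\,dz.$$

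For $y=u\pm V$, use Cauchy's theorem to move the segment to the line $\operatorname{Re}z=u$. On the two horizontal sides,

$$|e^{z^2/2-zy}|=e^{-y^2/2}\,|e^{(z-y)^2/2}|\le e^{-y^2/2}e^{(V^2-L^2)/2}\le C\gamma(u)e^{-L^2/2}.$$

Since $(e^{-zV}+e^{zV})\operatorname{sech}(Vz)=2$, the two vertical integrals sum to $2\gamma(u)\int_{-L}^L\gamma$. This proves (8). The constants in (7) and (8) are absolute.

For good pairs define

$$\varpi(t\mid u,V)=\frac{f(u+tV)}{f(u+V)+f(u-V)},$$

and put $\varpi=1/2$ otherwise. For small $c_1$, (7) gives $r(u\pm V)\in[1/2,2]$ on good pairs. The log-odds then equal

$$-2uV+\log r(u+V)-\log r(u-V).$$

By (7), they are bounded in absolute value by an absolute constant times $|uV|+V^2$. This proves (a). It also gives overlap once $c_1$ is small enough in terms of $\varphi$.

If $0<|V|\le c_1/2$ and $|yV|\le c_1/2$, both pairs $(y\pm V,V)$ are good. By (8),

$$g(t,y;V)=\tfrac12f(y)\big\{1+O(e^{-L^2/2})\big\}\qquad\text{for }t=\pm1.$$

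This proves (c). Together with (7), it proves the first bound in (b) on this region.

The second bound in (b) holds everywhere, by (a), overlap and the identity $\log\{\gamma(y-tV)/\gamma(y)\}=tyV-V^2/2$. For $V\neq0$ outside the region just considered, we have $V^2(1+y^2)\ge c_1^2/4$. There the second bound implies the first. ∎

Let $U\sim\mathcal N(0,1)$, and let $V$ be an independent centered Gaussian variable with variance at most $B\delta^2$. Draw $T$ from $\varpi(\cdot\mid U,V)$ and put $Y^\circ=U+TV$. Given $V$, the pair $(T,Y^\circ)$ has density $g$. Define

$$\lambda^{(0)}=0,\qquad\lambda^{(1)}=\log\frac{2g(T,Y^\circ;V)}{\gamma(Y^\circ)},\qquad\lambda^{(2)}=\log\frac{g(T,Y^\circ;V)}{g(-T,Y^\circ;V)},$$

and let $\kappa_j=\mathbb E\lambda^{(j)}$. For $\delta\le c$, we have

$$\kappa_1\le C\delta^4,\qquad\kappa_2\le Ce^{-c/\delta}.\tag{9}$$

Indeed, $\mathbb Ee^{-\lambda^{(1)}}=1$, so

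$$\kappa_1=\mathbb E\big[\lambda^{(1)}+e^{-\lambda^{(1)}}-1\big]\le\mathbb E\big[(\lambda^{(1)})^2e^{|\lambda^{(1)}|}\big].$$

Apply the first bound in (b) to the square and the second to the exponential. Cauchy–Schwarz then gives $\kappa_1\le C\delta^4$.

For $\kappa_2$, consider the event $\{|V|\le\sqrt\delta,\ |Y^\circ|\le c_1/(2\sqrt\delta)\}$. On it, (c) gives $|\lambda^{(2)}|\le Ce^{-1/(2\delta)}$. Its complement has probability at most $Ce^{-c/\delta}$, and there we use (b) and Cauchy–Schwarz.

### C.3 Hiding the Confounder among the Covariates

Let $X'$ be the first $m$ coordinates of $X$. Let $\widetilde X\sim\mathcal N(0,I_q)$ be the whitened residual of the other coordinates after population regression on $X'$. It is independent of $X'$.

Draw $\vartheta\sim\mathcal N(0,I_q/q)$ once. For $\|v\|=\delta$, generate each unit by

$$U_i=\vartheta^\top\widetilde X_i,\qquad V_i=v^\top X_i',\qquad T_i\sim\varpi(\cdot\mid U_i,V_i),\qquad Y_i^\circ=U_i+T_iV_i.$$

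Let $Q_v$ be the law of $(X_i,T_i,Y_i^\circ)_{i\le n}$. Define $Q_0$ in the same way with $v=0$.

Adding independent standard normal errors to the outcomes can only decrease divergences. Given $\vartheta$, it produces the model of Section 2 with $b_0=(v,0)$ and $\theta_0^\top\Sigma\theta_0=\|\vartheta\|^2$. For $s$-sparse $v$ and $\delta\le1$, this law lies in $\mathcal P(\Sigma)$ whenever $\|\vartheta\|^2\le2$. Conditioning on that event changes each mixture by at most $2/q$ in total variation.

Let $K=(\widetilde X_i^\top\widetilde X_l/q)_{i,l\le n}$ and $\Delta=K^{-1}-I$. Given the covariates, $\mathbf U=(U_i)_{i\le n}$ has law $\mathcal N(0,K)$. The conditional density of $Q_v$ is therefore

$$\det(K)^{-1/2}\exp\big(-\tfrac12\mathbf U^\top\Delta\mathbf U\big)\prod_{i=1}^ng(T_i,Y_i^\circ;V_i),\qquad U_i=Y_i^\circ-T_iV_i.\tag{10}$$

For $\mathbf j\in\{0,1,2\}^n$, put $h_i=j_iT_iV_i$ and

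$$\Lambda_{\mathbf j}=\sum_{i=1}^n\lambda_i^{(j_i)}+\mathbf U^\top\Delta\mathbf h+\tfrac12\mathbf h^\top\Delta\mathbf h.$$

We have $g(t,y;0)=\gamma(y)/2$ and $g(t,y;-V)=g(-t,y;V)$. Hence (10) gives

$$\log\frac{dQ_v}{dQ_0}=\Lambda_{(1,\dots,1)},\qquad\log\frac{dQ_v}{dQ_{-v}}=\Lambda_{(2,\dots,2)}.$$

**Lemma C.2.** *Let $\delta\le c$ and $\chi=n^2\delta^2/q$. For every $\mathbf j$,*

$$\mathbb E_{Q_v}\Lambda_{\mathbf j}\le\sum_{i=1}^n\kappa_{j_i}+C(\sqrt\chi+\chi).$$

*Proof.* We bound the three terms of $\Lambda_{\mathbf j}$ in turn.

**The sum.** By Lemma C.1(b), $|\mathbb E[\lambda_i^{(j)}\mid U_i=u]|\le C\delta^2(1+u^2)$. Given $\vartheta$, the variable $U_i$ has the centered normal density $\gamma_\sigma$ with variance $\sigma^2=\|\vartheta\|^2$. For every $\sigma>0$,

$$\int(1+u^2)\,|\gamma_\sigma(u)-\gamma(u)|\,du\le C|\sigma^2-1|.$$

For $\sigma^2\in[1/2,2]$ this follows by differentiation, and otherwise from the trivial bound $3+\sigma^2$. Since $\mathbb E|\sigma^2-1|\le\sqrt{2/q}$, the sum has expectation at most

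$$\sum_i\kappa_{j_i}+Cn\delta^2/\sqrt q\le\sum_i\kappa_{j_i}+C\sqrt\chi.$$

**The quadratic term.** Put $\xi=\mathbf U/\|\vartheta\|$, which is $\mathcal N(0,I_n)$ and independent of $\vartheta$. Splitting each $\widetilde X_i$ along $\vartheta$ and its orthogonal complement gives

$$qK=\xi\xi^\top+W.$$

Here $W$ is a standard $n\times n$ Wishart matrix with $q-1$ degrees of freedom, independent of $(\vartheta,\xi,\mathbf h)$. We have $K^{-1}\preceq qW^{-1}$ and $\mathbb EW^{-1}=I/(q-n-2)$. Hence

$$\mathbb E[\mathbf h^\top\Delta\mathbf h]\le\frac{n+2}{q-n-2}\,\mathbb E\|\mathbf h\|^2\le C\chi.$$

**The cross term.** By invariance under orthogonal maps fixing $\xi$, the vector $\xi$ is an eigenvector of $\mathbb E[K^{-1}\mid\xi]$. Call its eigenvalue $\nu$. Jensen's inequality and the preceding bound give

$$\frac q{\|\xi\|^2+q-1}\le\nu\le\frac q{q-n-2},$$

so $|\nu-1|\le C(n+\|\xi\|^2)/q$. By Lemma C.1(a),

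$$\big|\mathbb E[\mathbf U^\top\mathbf h\mid\vartheta,\xi]\big|\le C\delta^2(n+\|\mathbf U\|^2).$$

Therefore $\mathbb E[\mathbf U^\top\Delta\mathbf h]=\mathbb E[(\nu-1)\mathbf U^\top\mathbf h]\le C\chi$. ∎

### C.4 Theorems 4.1 and 4.3(i)

Let $\epsilon>0$ be a sufficiently small constant.

For $k\le n$, take $\delta^2=\epsilon\min\{kp/n^2,\sqrt{k/n}\}$. Then $n\delta^4\le\epsilon^2k$ and $\chi\le2\epsilon k$. By (9) and Lemma C.2,

$$\mathrm{KL}(Q_v\|Q_0)\le C\sqrt\epsilon\,k\qquad\text{for all }v\in\mathcal V.$$

So (6) holds. After conditioning the priors on $\|\vartheta\|^2\le2$, the average testing error is still at least $1/2-2/q\ge1/4$. The minimax risk is therefore at least $c\delta^2$, which gives the second term in Theorem 4.1.

Next take $v=\delta e_1$ with $\delta^2=\epsilon\min\{p/n^2,1/\log^2n\}$. By (9) and Lemma C.2,

$$\mathrm{KL}(Q_v\|Q_{-v})\le Cn^{1-c/\sqrt\epsilon}+C\sqrt\epsilon.$$

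By Pinsker's inequality, we obtain two priors on $\mathcal P(\Sigma)$ whose mixtures are within $1/4$ in total variation. They have $\beta_{0,1}=2\delta$ and $\beta_{0,1}=-2\delta$, respectively. Le Cam's inequality gives mean squared error at least $c\delta^2$ for $\beta_{0,1}$, and hence the third term in Theorem 4.1.

An interval with coverage $3/4$ contains both values with probability at least $1/4$ under either mixture. Its worst-case expected length is thus at least $\delta$. Reordering the coordinates handles every $j$. Together with Section C.1, this proves both lower bounds. ∎

### C.5 Theorem 4.4

In the experiment $Q_v$, draw independent fair signs $T_i'$ and replace the outcome by $Y_i'=Y_i^\circ+T_i'V_i$. Let $Q_v'$ be the law of $(X_i,T_i,Y_i')_{i\le n}$. After standard normal noise is added, the error has conditional mean zero and conditional variance $1+V_i^2$. It is marginally Gaussian with variance at most $2$ for small $\delta$. The resulting laws therefore lie in $\mathcal P^{\rm het}(\Sigma)$ whenever $\|\vartheta\|^2\le2$.

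We compare $Q_v'$ with $Q_0$ by enlarging both experiments. In $Q_v'$, reveal the signs $T_i'$. In $Q_0$, whose outcome we now call $Y_i'$, append conditionally independent signs that take the value $t$ with probability $\varpi(-t\mid Y_i',V_i)$.

The first enlarged law has conditional density $2^{-n}$ times (10). With $Y_i^\circ=Y_i'-T_i'V_i$, the second has conditional density

$$2^{-n}\det(K)^{-1/2}\exp\big(-\tfrac12\mathbf Y'^\top\Delta\mathbf Y'\big)\prod_{i=1}^ng(-T_i',Y_i^\circ;V_i).$$

Put $j_i=1+T_iT_i'\in\{0,2\}$. Then $Y_i'=U_i+j_iT_iV_i$, so the log-likelihood ratio is exactly $\Lambda_{\mathbf j}$. Under the first law, $\mathbf j$ is independent of $(X_i,T_i,Y_i^\circ)_{i\le n}$. Data processing, (9) and Lemma C.2 now give

$$\mathrm{KL}(Q_v'\|Q_0)\le C\big(ne^{-c/\delta}+\sqrt\chi+\chi\big).$$

Take $\delta^2=\epsilon kp/n^2$, which is at most $\epsilon/\log^2n$ by hypothesis. Then (6) holds for small $\epsilon$, and the risk is at least $ckp/n^2$, as in Section C.4. Together with Section C.1 and (5), this proves the theorem. ∎
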